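# Differentially Private Least Squares for All Small Regressions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset with $d$ attributes is usually analyzed through regressions on a few of them, chosen after the data is published. We ask how many records are needed to publish, under differential privacy, one table on which every regression with at most $k$ variables has valid $t$-values and the precision of $r$ real observations. Known sketches and samplers need about $d\sqrt r/\epsilon$ records.

First, we show that $\tilde O(r\sqrt{kd}/\epsilon)$ Gaussian records suffice, with no norm bound and no assumption on the covariance. This can be far fewer than $d$. The algorithm samples from a maximum-determinant matrix that agrees with the data on small sets of columns, and our main step is to prove that this matrix is stable. Second, we show that for $r\ge k$ the smaller of the two bounds, plus the non-private cost $r$, is optimal up to logarithms among all forms of release. Last, we give a polynomial-time version for well-conditioned data that pays a further factor $\sqrt k$. Under the bipartite planted clique conjecture, this factor is necessary for sketching sums of squares in a range of parameters.

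## 1. Introduction

Most work on differentially private linear regression fixes one regression and estimates its coefficients (see, e.g., Brown et al., 2024). Sheffet (2017) pursued a broader goal. A curator publishes a single sketch of the data matrix $A\in\mathbb R^{n\times d}$. Anyone may then choose a label and some features, run Ordinary Least Squares (OLS) on the sketch, and read off $t$-values and confidence intervals.

Sheffet's sketch is the Gaussian Johnson-Lindenstrauss transform of Blocki et al. (2012), that is, $r$ independent rows drawn from $\mathcal N(0,A^\top A)$. It is private when the least singular value of the *whole* matrix is large. For Gaussian data this takes at least about $d\sqrt r/\epsilon$ records. Otherwise the algorithm adds a ridge term, which biases the regressions. Sheffet singles out the case of a wide dataset and a narrow regression: the relevant columns may be well behaved although $A$ is nearly singular.

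Later work removed the condition number (Brown, Hopkins and Smith, 2023; Iverson et al., 2025). Zare Moayedi et al. (2026) showed that $\tilde\Theta(r+d\sqrt r/\epsilon)$ records are necessary and sufficient to imitate $r$ draws from the full $d$-dimensional Gaussian. An analyst who uses $k$ columns needs much less than that. In this work we determine what serving all such analysts costs.

**The Algorithm.** We replace the ridge by the largest inflation of the data that no small regression can detect.

Let $\mathcal F$ be a family of $N$ subspaces, each of dimension at most $k$, that together span $\mathbb R^d$. We write $v\in\mathcal F$ if the vector $v$ lies in one of them. For regression we use $\mathcal F_k$, the $\binom dk$ coordinate subspaces. Let $Q_s(v)$ be the sum of the squared entries of $Av$ after the $s$ largest squares are deleted.

> **Algorithm 1.** Input: $A\in\mathbb R^{n\times d}$, a family $\mathcal F$, an integer $r\ge1$, and $\eta\in(0,\frac1{20}]$, $\epsilon\in(0,1]$, $\delta\in(0,\frac13]$.
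>
> 1. Set $L=\ln(1/\delta)$, $\;m=2\ln(4N)+\ln(3d)+k\ln(4/\eta)$, and
> $$\tau=\Big\lceil 4m+\tfrac{125}{\epsilon}\sqrt{mdL(r+L)}\Big\rceil .$$
> 2. Let $h$ be the largest integer in $[0,\tau]$ for which some positive semidefinite $G$ satisfies
> $$(1-\eta)\,v^\top Gv\le Q_{2\tau+h}(v)\le Q_{\tau-h}(v)\le v^\top Gv\qquad\text{for all }v\in\mathcal F.$$
> Set $h=-1$ if there is no such integer.
> 3. If $h=-1$ or $h+\mathrm{Lap}(2/\epsilon)\le\tau/2$, return $\bot$.
> 4. Let $g=\frac1\tau\sum_{s=\tau+1}^{2\tau}Q_s$, and let $M=M(g)$ be the maximum-determinant matrix defined in (3) below.
> 5. Return a table $\tilde A$ of $r$ independent rows drawn from $\mathcal N(0,M)$.

The matrix $M$ is neither perturbed nor published. As in Sheffet's algorithm, the privacy comes from sampling.

**Our Contribution and Organization.** In Section 3 we show that Algorithm 1 is private on all real matrices. It is accurate whenever no $3\tau$ rows carry more than an $\eta$ fraction of $\|Av\|^2$ for any $v\in\mathcal F$. For every regression on at most $k$ columns, the usual $t$-value computed from $\tilde A$ is then close in distribution to Student's.

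Section 4 proves matching lower bounds, and Section 5 treats polynomial time. For Gaussian records the sample complexities are as follows, up to logarithms.

| Task, with error $1/\sqrt r$ | Number of records |
|---|---|
| Each coefficient of each $k$-variable regression ($r\ge k$) | $r+\frac1\epsilon\min\{r\sqrt{kd},\ d\sqrt r\}$ |
| All of these coefficients simultaneously | $kr+\frac1\epsilon\min\{kr\sqrt d,\ d\sqrt{kr}\}$ |
| Each $k$-sparse sum of squares, in polynomial time | $r+\frac1\epsilon\min\{kr\sqrt d,\ d\sqrt r\}$ |

The lower bounds take $\delta\le(\epsilon/d)^4$. The third line is for well-conditioned data, and its lower bound is conditional and holds in the range stated in Theorem 5.2. The first line shows that Sheffet's rate on well-conditioned data is optimal when $r\ge d/k$, and loses a factor $\sqrt{d/(kr)}$ otherwise.

**Discussion.** Private multiplicative weights (Hardt and Rothblum, 2010) and its relative-error version (Ghazi et al., 2025) also achieve a $\sqrt d$ dependence. They need a finite domain, so their cost grows with the precision of the data, and they take time exponential in $d$. Their guarantee is simultaneous, and so by Theorem 4.2 it costs $\sqrt k$ more than our bound $r\sqrt{kd}/\epsilon$. Dwork, Nikolov and Talwar (2015) release pairwise marginals of Boolean data efficiently. Using such entrywise estimates for $k$-variable regressions costs about $k^2r\sqrt d/\epsilon$ records. Kumar et al. (2026) obtain a $\sqrt d$ dependence when the covariance is sparse, whereas here only the questions are sparse.

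Several of our ingredients are known.

- Maximum-determinant completion goes back to Dempster (1972), and its relaxed form to Banerjee et al. (2008). Ferrando et al. (2026) use the associated graphical models in private estimation from bounded data.
- Sampling from a stable model is used by Boedihardjo et al. (2021) and Alabi et al. (2023). Kothari et al. (2022) stabilize a convex program with a strongly convex potential.
- Step 3 is propose-test-release (Dwork and Lei, 2009). The averaging in Step 4 follows Brown, Hopkins and Smith (2023).
- Our lower bounds combine fingerprinting with reconstruction, as do Bun et al. (2014). We use the score form of fingerprinting (Cai, Wang and Zhang, 2023; Cai, Chakraborty and Vuursteen, 2024) and the subsampling amplification of Hirahara and Shimizu (2024).

The main new ingredient is Lemma 3.2, which bounds the movement of $M$ in all $d$ dimensions although the data constrains $M$ only on $\mathcal F$.

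## 2. Preliminaries and OLS Background

**Notation.** PSD means positive semidefinite, and $M^+$ is the pseudo-inverse of $M$. The letter $C$ denotes large absolute constants. The notation $\tilde O$ hides factors polylogarithmic in $d,r,1/\eta,1/\epsilon,1/\delta$ and the inverse failure probability $1/\nu$. We write $\chi_q$ for the square root of a $\chi^2_q$ variable and $T_q$ for Student's distribution.

**Gaussian bounds.** Let $Z$ be an $n\times k$ standard Gaussian matrix. Each of the bounds $\sigma_{\max}(Z)\le\sqrt n+\sqrt k+x$ and $\sigma_{\min}(Z)\ge\sqrt n-\sqrt k-x$ fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). For independent standard Gaussians $z_i$ and real $a_i$,
$$\Pr\Big[\sum_i a_i(z_i^2-1)>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big]\le e^{-x}.\tag{1}$$
This is the bound of Laurent and Massart (2000), whose proof also covers negative weights.

**Differential Privacy.** Two matrices are neighbors if they differ in one row. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(A)\in E]\le e^\epsilon\Pr[\mathcal A(A')\in E]+\delta$ for all neighbors $A,A'$ and all events $E$. We take $\epsilon\le1$ throughout.

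**Background on OLS.** A *question* consists of a label column $c$, a set $S\not\ni c$ of $p\le k-1$ feature columns, and a coordinate $j\in S$. For a PSD matrix $G$ that is nonsingular on $S\cup\{c\}$, put
$$\beta^G=G_{SS}^{-1}G_{Sc},\qquad \sigma_G^2=G_{cc}-G_{cS}\beta^G,\qquad \xi_G^2=1/(G_{SS}^{-1})_{jj},\qquad\omega_G=\sigma_G/\xi_G.$$
For $G=A^\top A$, the vector $\beta^G$ is the OLS estimate and $\omega_G/\sqrt{n-p}$ is the standard error of its $j$-th coordinate.

Suppose OLS is run on $r>p$ independent rows from $\mathcal N(0,G)$. Classical theory gives the estimate $\tilde\beta_j$, and the $t$-value of the hypothesis $\beta_j=z$, as
$$\tilde\beta_j=\beta_j^G+\frac{\omega_GZ}{\chi_{r-p+1}},\qquad \tilde t(z)=\frac{Z+\chi_{r-p+1}(\beta_j^G-z)/\omega_G}{\chi_{r-p}/\sqrt{r-p}}.\tag{2}$$
Here $Z\sim\mathcal N(0,1)$, $\chi_{r-p+1}$ and $\chi_{r-p}$ are independent.

**Proposition 2.1.** *If $(1-\gamma)G\preceq M\preceq(1+\gamma)G$ on $S\cup\{c\}$ with $\gamma<1$, then*
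$$|\beta_j^M-\beta_j^G|\le\frac{\gamma}{1-\gamma}\,\omega_G,\qquad \frac{1-\gamma}{1+\gamma}\le\frac{\omega_M^2}{\omega_G^2}\le\frac{1+\gamma}{1-\gamma}.$$

*Proof.* Schur complements are monotone and homogeneous. Both $\sigma^2$ and $\xi^2$ are Schur complements, which gives the second claim. Eliminating $S\setminus\{j\}$ reduces the first claim to $S=\{j\}$. Let $w=e_c-\beta_j^Ge_j$, so that $e_j^\top Gw=0$ and $w^\top Gw=\sigma_G^2$. Then $\beta_j^M-\beta_j^G=e_j^\top(M-G)w/M_{jj}$. The numerator is at most $\gamma\xi_G\sigma_G$ in magnitude, and $M_{jj}\ge(1-\gamma)\xi_G^2$. ∎

**Spread data.** We call $A$ *$(s,\eta)$-spread on $\mathcal F$* if $Q_s(v)\ge(1-\eta)\|Av\|^2$ for all $v\in\mathcal F$. On $\mathcal F_k$ it suffices that every $k$-column submatrix have all leverage scores at most $\eta/s$. The condition allows arbitrary scales, exact collinearity, and $n<d$.

## 3. OLS over the Released Table

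We first define $M(g)$. Call a continuous function $g$ on $\mathcal F$ *admissible* if it is homogeneous of degree two and has a *witness*: a PSD matrix $G$ with
$$(1-\eta)v^\top Gv\le g(v)\le v^\top Gv\qquad\text{for all }v\in\mathcal F.$$

The zeros of $g$ in a member $V$ of the family form the subspace $V\cap\ker G$. Let $W_V$ be its orthogonal complement in $V$, and let $K$ be the span of all zeros of $g$. Then $K\subseteq\ker G$ and $W_V\cap K=\{0\}$. Without exact collinearity, simply $K=\{0\}$ and $W_V=V$.

Let $\mu_V$ be the uniform distribution on $\{v\in W_V:g(v)\le1\}$. Put $\lambda=m/\eta$ and $x_M(v)=v^\top Mv/g(v)$, and define
$$F(M)=e^{-4m}\sum_{V}\mathbb E_{v\sim\mu_V}\big[x_M(v)^{\lambda}+x_M(v)^{-\lambda}\big],\qquad M(g)=\arg\max_M\ \big(\ln\det M-F(M)\big).\tag{3}$$
The maximum is over PSD matrices with kernel exactly $K$, and the determinant is taken on $K^\perp$. Terms with $W_V=\{0\}$ are omitted. The definition does not depend on the witness.

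**Theorem 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private on $\mathbb R^{n\times d}$. If $A$ is $(3\tau,\eta)$-spread on $\mathcal F$, then the algorithm returns a table with probability at least $1-\delta$, and*
$$\big|v^\top Mv-\|Av\|^2\big|\le7\eta\,\|Av\|^2\qquad\text{for all }v\in\mathcal F.\tag{4}$$

The theorem rests on the following deterministic statement. Both are proved in Appendix A.

**Lemma 3.2.** *For admissible $g$, the maximizer $M=M(g)$ exists and is unique. Moreover:*

*(a) $|v^\top(M-G)v|\le7\eta\,v^\top Gv$ for every witness $G$ and all $v\in\mathcal F$.*

*(b) Let $\tau\ge4m$, and let $g'$ be admissible with $e^{-2\eta/\tau}g\le g'\le e^{2\eta/\tau}g$. Then $M'=M(g')$ has the same kernel as $M$, and*
$$\Delta:=\operatorname{tr}\big((M^+-M'^+)(M'-M)\big)\le\frac{240\,md}{\tau^2}.$$

The quantity $\Delta/2$ is the sum of the two Kullback-Leibler divergences between $\mathcal N(0,M)$ and $\mathcal N(0,M')$. The idea behind (b) is that $\ln\det$ can balance a total penalty of only $O(d/m)$, however large the family is. Rescaling the terms of the penalty by factors $e^{\pm\kappa}$ then gives $\Delta=O(\kappa^2F(M))$.

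We now turn to $t$-values, in the fixed-design homoscedastic model.

**Theorem 3.3.** *Fix a question, with $r>p$ and $n\ge p+3$. Let $X=A_S$ be fixed and of full column rank, and let the label column be $X\beta+e$ with $e\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. The other columns are arbitrary and may depend on $e$. Suppose $A$ is $(3\tau,\eta)$-spread on $\mathcal F_k$ with probability at least $1-\nu$. Then the pivot $\tilde t(\beta_j)$, computed from the output of Algorithm 1 on $\mathcal F_k$, is within total variation distance*
$$\gamma=\nu+\delta+7\eta\sqrt r+\sqrt{\frac r{n-p-2}}$$
*of $T_{r-p}$. In particular, the usual $(1-\alpha)$-confidence interval covers $\beta_j$ with probability at least $1-\alpha-\gamma$.*

*Proof.* Condition on a spread $A$ and on a table being returned, which costs $\nu+\delta$. Shifting a standard Gaussian by $u$ moves it by at most $0.4|u|$ in total variation. By (2), the conditional distance from $T_{r-p}$ is therefore at most $0.4\sqrt r\,|\beta_j^M-\beta_j|/\omega_M$.

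Let $\hat\beta$ and $\omega$ be the quantities of $A^\top A$. By (4) and Proposition 2.1, $|\beta_j^M-\hat\beta_j|\le11\eta\omega$ and $\omega_M\ge0.69\omega$. Finally, $(\hat\beta_j-\beta_j)/\omega$ is distributed as $Z/\chi_{n-p}$, whose expected magnitude is at most $(n-p-2)^{-1/2}$. Averaging over $A$ completes the proof. ∎

**Rejecting the Null Hypothesis.** By (2), $\tilde t(0)$ is about $Z+\sqrt{r-p}\,\hat\beta_j/\omega$, and the reported standard error is about $\omega/\sqrt{r-p}$. So when $\eta\sqrt r$ is small, the table has essentially the power of $r$ real observations in each regression.

### 3.1 From the Value of $r$ to a Bound on $n$

**Corollary 3.4.** *Let the rows of $A$ be independent draws from $\mathcal N(0,\Sigma)$, for any PSD $\Sigma$. If $n\ge C(\tau\ln n+\ln(1/\nu))/\eta$, then $A$ is $(3\tau,\eta)$-spread on $\mathcal F$ with probability at least $1-\nu$. For $\mathcal F_k$ this holds with*
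$$n=\tilde O\Big(\frac{\sqrt{kdr}}{\eta\epsilon}\Big).\tag{5}$$
*In particular, $n=\tilde O(r\sqrt{kd}/\epsilon)$ makes $\gamma-\delta$ in Theorem 3.3 an arbitrarily small constant.*

*Proof.* On each subspace $V$ we can write $Av=ZDv$, where $D$ is a fixed linear map and $Z$ is an $n\times k$ standard Gaussian matrix. Take a union bound over the $N$ subspaces and the at most $n^{3\tau}$ sets $T$ of $3\tau$ rows. Since $k,\ln N\le\tau$, with probability $1-\nu$ we always have $\sigma_{\max}(Z_T)^2=O(\tau\ln n+\ln(1/\nu))$ and $\sigma_{\min}(Z)^2\ge n/4$. The ratio of the two is at most $\eta$.

For $\mathcal F_k$ we have $m=O(k\ln(d/\eta))$, which gives (5). For the last claim, take $\eta$ to be a small constant times $1/\sqrt r$ and average Theorem 3.3 over $X$. ∎

## 4. The Optimal Number of Records

We now allow any form of release, provided that an answer to each question can be computed from it.

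**Definition 4.1.** A release computed from $n$ draws of $\mathcal N(0,\Sigma)$ is *$\eta$-accurate* if, for every positive definite $\Sigma$ and every question, its answer is within $\eta\,\omega_\Sigma$ of $\beta_j^\Sigma$ with probability at least $2/3$. It is *simultaneously $\eta$-accurate* if, with probability at least $2/3$, this holds for all questions together.

By (2), error $\eta\,\omega_\Sigma$ is what OLS achieves on about $p+1/\eta^2$ observations.

**Theorem 4.2.** *Let $2\le k\le d/4$, $\eta\le1/64$ and $0<\delta\le(\epsilon/d)^4$. Up to polylogarithmic factors, the least $n$ that admits an $(\epsilon,\delta)$-differentially private release is*
$$\frac1{\eta^2}+\frac1\epsilon\min\Big\{\frac{\sqrt{kd}}{\eta^2},\ \frac d\eta\Big\}\qquad\text{for }\eta\text{-accuracy, when }\eta\le1/\sqrt k,$$
$$\frac k{\eta^2}+\frac1\epsilon\min\Big\{\frac{k\sqrt d}{\eta^2},\ \frac{d\sqrt k}\eta\Big\}\qquad\text{for simultaneous }\eta\text{-accuracy.}$$
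*The lower bounds lose only absolute constants.*

*Proof of the upper bounds.* Take $r=\lceil C/\eta^2\rceil$ in the first case and $r=\lceil Ck\ln d/\eta^2\rceil$ in the second. Run Algorithm 1 on $\mathcal F_k$ with parameter $\eta/C$ and with $n\ge r$ as in (5). Answer each question by OLS on the table.

In the first case $r\ge Ck$. Equation (2) then bounds the errors in passing from $\Sigma$ to $A^\top A$ and from $M$ to the table. Proposition 2.1 and (4) bound the error in between. In the second case, the singular value bounds show that $A^\top A/n$ approximates $\Sigma$, and that $\tilde A^\top\tilde A/r$ approximates $M$, within factors $1\pm\eta/10$ on all of $\mathcal F_k$. Proposition 2.1 then applies to all questions at once. This gives the first term of each minimum.

For the second term we use Theorem 1.1 of Zare Moayedi et al. (2026). For positive definite $\Sigma$, it privately turns $\tilde O(r+d\sqrt r/\epsilon)$ draws, in polynomial time, into $r$ rows within total variation distance $\nu$ of $\mathcal N(0,\Sigma)^{\otimes r}$. ∎

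The lower bounds are proved in Appendix B. The hard instance has many weak effects, of size about $\eta/\sqrt k$. By choosing control variables, an analyst can add up any subset of a block of $k-1$ of them, and so an accurate release must be correlated with them.

## 5. Polynomial-Time Releases

On $\mathcal F_k$, the penalty in (3) has $\binom dk$ terms. For well-conditioned data we can use $O(d^2)$ terms instead. For $k\ge2$, let $\mathcal C_k$ be the set of covariances with $\Sigma_{ii}\le2$ and $v^\top\Sigma v\ge\|v\|^2/2$ for all $k$-sparse $v$.

**Theorem 5.1.** *There is a polynomial-time $(\epsilon,\delta)$-differentially private algorithm with the following guarantee. Given $n=\tilde O\big(k\sqrt{dr}/(\eta\epsilon)\big)$ draws from $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal C_k$, its output is, except with probability $\nu$, a table of $r$ independent rows from $\mathcal N(0,M)$, where $M$ is determined by $A$ and satisfies (4) on $\mathcal F_k$.*

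The proof of Theorem 3.3 uses only (4). Thus $\tilde O(kr\sqrt d/\epsilon)$ records give valid $t$-values in polynomial time.

To state the converse, call an algorithm an *$\eta$-sketch* if it outputs a symmetric matrix $\tilde\Sigma$ such that, for every $\Sigma\in\mathcal C_k$ and every $k$-sparse $v$,
$$\Pr\big[\,|v^\top(\tilde\Sigma-\Sigma)v|\le\eta\,v^\top\Sigma v\,\big]\ge1-k^{-3}.$$
Taking $\tilde\Sigma=\tilde A^\top\tilde A/(rn)$ with $r=\lceil C\ln k/\eta^2\rceil$ and accuracy parameter $\eta/C$, Algorithm 1 gives an $\eta$-sketch from $\tilde O(\sqrt{kd}/(\eta^2\epsilon))$ records. Theorem 5.1 and the sampler cited in Section 4 give polynomial-time sketches from
$$\tilde O\Big(\frac1{\eta^2}+\frac1\epsilon\min\Big\{\frac{k\sqrt d}{\eta^2},\frac d\eta\Big\}\Big)$$
records.

The *bipartite planted clique conjecture* concerns a uniformly random $N_*\times N_*$ sign matrix. It states that, for every $c>0$ and $K_*\le N_*^{1/2-c}$, no polynomial-time test detects with constant advantage whether a random $K_*\times K_*$ submatrix has been set to $+1$.

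**Theorem 5.2.** *Assume this conjecture and fix $c>0$. Let $k\to\infty$ with $d\ge k^{3+c}$ and $\eta^{-2}\ge k^{1+c}$, with $d,1/\eta,1/\epsilon$ polynomial in $k$, and with $\delta\le(\epsilon/d)^4$. Then every polynomial-time $(\epsilon,\delta)$-differentially private $\eta$-sketch needs*
$$n=\Omega\Big(\frac1\epsilon\min\Big\{\frac{k\sqrt d}{\eta^2},\ \frac d\eta\Big\}\Big).$$

When $d\ge k^2/\eta^2$, efficiency therefore costs a factor $\tilde\Theta(\sqrt k)$. The gap is caused by privacy, since the empirical covariance is an efficient non-private sketch from $O(\ln k/\eta^2)$ records. Both theorems are proved in Appendix C.

## A. The Maximum-Determinant Matrix

### A.1 Proof of Lemma 3.2

**Existence.** If $K=\mathbb R^d$ then $M=0$ and there is nothing to prove. Otherwise, for $M$ in the domain, $x_M$ is bounded above and away from zero on each $W_V\setminus\{0\}$. So $F$ is smooth. It is convex because $x_M(v)$ is linear in $M$.

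The spaces $W_V$ and $K$ together span $\mathbb R^d$. Hence every nonzero PSD matrix that vanishes on $K$ is nonzero on some $W_V$. By compactness and homogeneity, the terms with exponent $+\lambda$ sum to at least a positive multiple of $\|M\|^\lambda$. The objective is thus strictly concave and tends to $-\infty$ at infinity and at the boundary of the domain.

It therefore has a unique maximizer $M$. For every symmetric $H$ that vanishes on $K$,
$$\operatorname{tr}(M^+H)=DF(M)[H].\tag{6}$$

**Claim A.1.** *$F(M)\le3d/m$, and $\operatorname{tr}(M^+G)\le d+1$ for every witness $G$.*

*Proof.* Let $\psi_\pm(x)=e^{-4m}x^{\pm\lambda}$, and recall that $\eta\lambda=m$. We first show that for both signs, all $x>0$, and all $x_0\in[1,e^{2\eta}]$,
$$\psi_\pm'(x)(x-x_0)\ge\tfrac m2\psi_\pm(x)-me^{-m}.\tag{7}$$
The left side equals $\pm\lambda\psi_\pm(x)(1-x_0/x)$. If $\pm\ln x\ge3\eta$, then $\pm(1-x_0/x)\ge\eta/2$ and (7) follows. Otherwise $\psi_\pm(x)\le e^{-m}$, so the right side is at most $-\frac m2e^{-m}$. By convexity the left side is at least $-\psi_\pm(x_0)\ge-e^{-2m}$, and (7) follows again.

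A witness has $x_G(v)\in[1,e^{2\eta}]$ and vanishes on $K$. Apply (6) with $H=M-G$, and then (7) with $x=x_M(v)$ and $x_0=x_G(v)$:
$$\dim K^\perp-\operatorname{tr}(M^+G)\ \ge\ \tfrac m2F(M)-2Nme^{-m}.$$
Since $m\ge2\ln(4N)$, we have $4Ne^{-m}\le e^{-m/2}\le1/m$. Both $F(M)$ and $\operatorname{tr}(M^+G)$ are nonnegative, so both bounds follow. ∎

**Part (a).** Both $M$ and $G$ vanish on $V\cap\ker G$, so it suffices to work on $W_V$. Give $W_V$ the inner product defined by $G$. Let $v_0$ be a unit eigenvector of the quadratic form $M$ on this space, and consider the ball with center $v_0/2$ and radius $\eta/2$.

The set $\{g\le1\}$ contains the unit ball and lies in the ball of radius $2$. So the small ball has $\mu_V$-measure at least $(\eta/4)^k$. If $|\ln x_M|>5\eta$ throughout it, then $F(M)>(\eta/4)^ke^{m}\ge3d$, contradicting Claim A.1. Hence it contains a point $v$ with $|\ln x_M(v)|\le5\eta$. For this point,
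$$(1-\eta)e^{-5\eta}\le\frac{v^\top Mv}{v^\top Gv}\le e^{5\eta},$$
and the sine of its angle with $v_0$ is at most $\eta$.

For the largest eigenvalue this gives $\Lambda_{\max}(1-\eta^2)\le e^{5\eta}$, so $\Lambda_{\max}\le1+7\eta$. For the smallest it gives $\Lambda_{\min}+\eta^2\Lambda_{\max}\ge(1-\eta)(1-5\eta)$, so $\Lambda_{\min}\ge1-6\eta$.

**Part (b).** The functions $g$ and $g'$ have the same zeros, and so the same $K$ and $W_V$. Let $k_V=\dim W_V$. In polar coordinates, the direction of $v\sim\mu_V$ has density proportional to $g^{-k_V/2}$ on the Euclidean unit sphere of $W_V$. Integrating over these spheres,
$$F(M)=\sum_V\sum_{a=\pm\lambda}\int c_{V,a}(v)\,(v^\top Mv)^a\,dv,\qquad c_{V,a}=e^{-4m}\,\frac{g^{-a-k_V/2}}{\int g^{-k_V/2}}.$$
The corresponding coefficients for $g'$ are $c'_{V,a}=c_{V,a}e^{w}$, where
$$|w|\le(\lambda+k)\frac{2\eta}\tau\le\kappa:=\frac{4m}\tau\le1.$$

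Write $y=v^\top Mv$ and $v^\top M'v=ye^u$. Subtracting the two instances of (6), both with $H=M'-M$, gives
$$\Delta=\sum_V\sum_{a=\pm\lambda}\int c_{V,a}\,y^a\cdot a\big(1-e^{w+(a-1)u}\big)\big(e^u-1\big)\,dv.$$

Put $z=(a-1)u$. Since $a$ and $a-1$ have the same sign, the integrand is positive only where $z(w+z)<0$. At such points $|z|\le\kappa$ and $|w+z|\le\kappa$. We have $|e^x-1|\le2|x|$ for $|x|\le1$, and $|a|/|a-1|\le5/4$. So the integrand is everywhere at most $5\kappa^2c_{V,a}y^a$. By Claim A.1,
$$\Delta\le5\kappa^2F(M)\le5\cdot\frac{16m^2}{\tau^2}\cdot\frac{3d}m=\frac{240\,md}{\tau^2}.\qquad∎$$

### A.2 Proof of Theorem 3.1

Let $A,A'$ be neighbors, and use primes for the quantities of $A'$. Deleting the changed row shows that $Q'_{s+1}\le Q_s$ and $Q_{s+1}\le Q'_s$. So a matrix $G$ that satisfies Step 2 for $A$ at level $h\ge1$ satisfies it for $A'$ at level $h-1$. Hence $|h-h'|\le1$.

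Suppose one of $h,h'$ equals $-1$. Then both are at most $0$, and both runs return $\bot$ except with probability $\frac12e^{-\epsilon\tau/4}\le\delta$. The privacy inequality holds for this pair.

Now suppose $h,h'\ge0$. Step 3 is then the Laplace mechanism with parameter $\epsilon/2$. The matrix $G$ of Step 2 is a witness for $g$, and likewise for $g'$. Telescoping gives
$$g'\le\frac1\tau\sum_{s=\tau}^{2\tau-1}Q_s=g+\frac{Q_\tau-Q_{2\tau}}\tau\le\Big(1+\frac{\eta}{(1-\eta)\tau}\Big)g\le e^{2\eta/\tau}g,$$
and the same holds with $g$ and $g'$ exchanged. By Lemma 3.2(b) and the choice of $\tau$,
$$\Delta\le\frac{\epsilon^2}{64L(r+L)}.$$

Choose coordinates on $K^\perp$ in which $M=I$ and $M'=\operatorname{diag}(\rho_i)$. With $a_i=1/\rho_i-1$ we have
$$\Delta=\sum_i(\rho_i+1/\rho_i-2)=\sum_i\frac{a_i^2}{1+a_i}.$$
As $\Delta\le1/2$, each $a_i$ is at most $1$, and so $\sum_ia_i^2\le2\Delta$.

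The privacy loss of the table is $\frac12\sum_{l\le r}\sum_i(\ln\rho_i+a_iz_{li}^2)$, where the $z_{li}$ are independent standard Gaussians. Its mean is at most $r\Delta/2$, because $\ln\rho_i\le\rho_i-1$. By (1), except with probability $\delta$ the loss is at most
$$\tfrac12r\Delta+\sqrt{2r\Delta L}+\sqrt{2\Delta}\,L\le\frac\epsilon{128}+\frac\epsilon4\le\frac\epsilon2.$$
Composing with Step 3 proves privacy.

If $A$ is $(3\tau,\eta)$-spread, then $G=A^\top A$ shows that $h=\tau$. So Step 3 passes with probability at least $1-\delta$. The same $G$ is a witness for $g$, and Lemma 3.2(a) gives (4). ∎

## B. Lower Bounds

### B.1 Privacy Limits Correlation

Consider rows that contain $x\sim\mathcal N(0,I_q)$ and $y=\theta x+e$, where $e\sim\mathcal N(0,I_J)$ and $\theta\in\mathbb R^{J\times q}$. Any further columns are generated from $x$ and independent noise. Put $D=Jq$.

**Lemma B.1.** *Let $\theta$ be uniform on $[-b,b]^D$, and let $\delta\le\epsilon^4/D^2$. Let $\hat\theta\in[-B,B]^D$ be computed from $\ell$ runs of an $(\epsilon,\delta)$-differentially private algorithm, each on $n$ fresh rows. Then*
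$$\frac1D\sum_{u}\mathbb E\big[\hat\theta_u\operatorname{sign}\theta_u\big]\le bB\sqrt\ell\,\min\Big\{\sqrt n,\ \frac{5n\epsilon}{\sqrt D}\Big\}.$$

*Proof.* We may take $\delta=\epsilon^4/D^2$. Fix $\theta$ and consider one run. The score of row $i$ is $S_i=e_ix_i^\top$, which has mean zero and identity covariance. Let $S=\sum_iS_i$, let $U=\mathbb E[S\mid\text{output}]$, and let $\mathcal I=\mathbb E\|U\|_F^2$. Then
$$\mathcal I\le nD,\qquad \mathcal I=\sum_i\mathbb E\langle U,S_i\rangle.$$

Let $Y=\langle U,S_i\rangle$. Define $Y'$ in the same way, except that $U$ is evaluated on a run in which row $i$ has been resampled. Then $\mathbb EY'=0$ and $\mathbb EY'^2=\mathcal I$. Each entry of $S$ has fourth moment at most $9n^2$. By the Jensen and Cauchy-Schwarz inequalities,
$$\mathbb EY^2\le\big(\mathbb E\|S\|_F^4\;\mathbb E\|S_i\|_F^4\big)^{1/2}\le9nD^2.$$

The laws of $Y$ and $Y'$ satisfy the privacy inequality in both directions. Apply it to their upper and lower tails up to a level $T$, and bound the rest by second moments:
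$$\mathbb EY\le(e^\epsilon-e^{-\epsilon})\tfrac12\mathbb E|Y'|+2\delta T+\frac{\mathbb EY^2+\mathbb EY'^2}T\le2\epsilon\sqrt{\mathcal I}+9D\sqrt{n\delta}.$$
The last step takes $T=D\sqrt{5n/\delta}$. Summing over $i$ gives $\mathcal I\le2n\epsilon\sqrt{\mathcal I}+9n^2\epsilon^2$, and so $\sqrt{\mathcal I}\le5n\epsilon$.

Let $f_u(\theta)=\mathbb E_\theta\hat\theta_u$. The derivative $\partial_uf_u$ is the expectation of $\hat\theta_u$ times the sum of $U_u$ over the runs. The runs are independent and $\mathbb EU=0$, so $|\partial_uf_u|\le B(\ell\,\mathbb EU_u^2)^{1/2}$. The average of these bounds over $u$ is at most $B\sqrt{\ell\mathcal I/D}$. Finally, integration by parts gives
$$\mathbb E[f_u\operatorname{sign}\theta_u]=\mathbb E[(b-|\theta_u|)\,\partial_uf_u].\qquad∎$$

### B.2 Proof of the Lower Bounds in Theorem 4.2

Put $k'=k-1$, $b=64\eta/\sqrt{k'}$ and $J=\lfloor d/2\rfloor$. Let $q$ be the largest multiple of $k'$ that is at most $\min\{d/4,1/b^2\}$. This minimum is at least $k'$, so
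$$D=Jq=\Omega\big(d\cdot\min\{d,\,k/\eta^2\}\big).$$

Split the coordinates of $x$ into blocks of size $k'$. For each block $\mathcal B$ add a column $z_{\mathcal B}=\sum_{l\in\mathcal B}x_l+\mathcal N(0,k')$. Fill the remaining columns with independent standard Gaussians. The resulting covariance is positive definite.

For nonempty $T\subseteq\mathcal B$, regress $y_i$ on $z_{\mathcal B}$ and $\{x_l:l\in\mathcal B\setminus T\}$. This uses at most $k-1$ features. For the feature $z_{\mathcal B}$ we have $\xi^2=|T|+k'\le2k'$, and its coefficient is $\xi^{-2}\sum_{l\in T}\theta_{il}$. Also $\sigma^2\le1+qb^2\le2$. An answer with error at most $\eta\omega$ therefore determines $\sum_{l\in T}\theta_{il}$ to within $\eta\sigma\xi\le2\eta\sqrt{k'}$.

Take the median answer over $\ell$ runs. For a given pair $(i,\mathcal B)$ there are fewer than $2^{k'}$ sums. All their medians are this accurate with probability at least $15/16$, where $\ell=O(k)$ suffices for an $\eta$-accurate release and $\ell=O(1)$ for a simultaneously accurate one.

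Choose $\hat\theta_{i,\mathcal B}\in[-b,b]^{\mathcal B}$ to minimize the largest discrepancy from these medians. On success, every subset sum of $\hat\theta_{i,\mathcal B}-\theta_{i,\mathcal B}$ is at most $4\eta\sqrt{k'}$ in magnitude. Separating positive from negative entries, the $\ell_1$ error is at most $8\eta\sqrt{k'}=bk'/8$. Failure adds at most $2bk'/16$ in expectation.

The mean error per coordinate is thus at most $b/4$. Since $\mathbb E|\theta_u|=b/2$, the left side of Lemma B.1 is at least $b/4$. The lemma with $B=b$ gives
$$n\ge\max\Big\{\frac1{16b^2\ell},\ \frac{\sqrt D}{20\,b\sqrt\ell\,\epsilon}\Big\}.$$
In the first case $b\sqrt\ell=O(\eta)$, and in the second $b\sqrt\ell=O(\eta/\sqrt k)$. Substituting the value of $D$ gives both bounds. ∎

## C. Polynomial Time

### C.1 Proof of Theorem 5.1

**The algorithm.** Let $\mathcal F$ consist of the lines spanned by the vectors $e_i$ and $e_i+e_j$, $i<j$. Put $\eta'=\eta/(Ck)$, and compute $m$ and $\tau$ for this family of one-dimensional subspaces with parameter $\eta'$. Then $\tau=\tilde O(\sqrt{dr}/\epsilon)$. Let $B=C\sqrt{\ln(nd/\nu)}$ and take $n\ge CB^2\tau\ln(2/\nu)/\eta'$.

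Clip the entries of $A$ to $[-B,B]$. Let $w$ be the minimum of $\|Av\|^2$ over the listed vectors. Return $\bot$ if $w<n/4$ or $w+\mathrm{Lap}(8B^2/\epsilon)\le n/3$. Otherwise set $G=A^\top A+\eta'nI$ and $g(v)=v^\top Gv$, and sample $r$ rows from $\mathcal N(0,M(g))$.

**Privacy.** One row changes each listed $\|Av\|^2$ by at most $4B^2$. If either of two neighbors has $w<n/4$, both return $\bot$ except with probability $\delta$. Otherwise $|\ln(g'/g)|\le16B^2/n\le2\eta'/\tau$, and the argument of Appendix A.2 applies.

**Accuracy.** With probability $1-\nu/2$ all of the following hold: nothing is clipped, $\|Av\|^2\in(1\pm0.1)\,n\,v^\top\Sigma v$ for all $k$-sparse $v$, and the test passes. Lemma 3.2(a) and polarization then show that every entry of $M-A^\top A$ is $O(\eta'n)$. For $k$-sparse $v$ this gives
$$|v^\top(M-A^\top A)v|=O(k\eta'n\|v\|^2)\le7\eta\|Av\|^2.$$

**Running time.** On lines, each expectation in (3) is a single evaluation. Claim A.1 gives $M\succeq G/(d+1)\succeq\frac{\eta'n}{d+1}I$, and Lemma 3.2(a) gives $\operatorname{tr}M\le2\operatorname{tr}G$. So $M$ lies in a known region whose eigenvalues are polynomially bounded above and below. There the objective is strongly concave with inverse-polynomial modulus, and its values and gradients have polynomial bit length.

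The ellipsoid method therefore finds $M$ to exponential precision in polynomial time. The effect on the law of the table is exponentially small in total variation, and is absorbed in $\delta$ and $\nu$. ∎

### C.2 Proof of Theorem 5.2

Use the model of Appendix B.1 with
$$b=160\eta/k,\qquad J=\lfloor d/2\rfloor,\qquad q=\lfloor\min\{d/2,1/b^2\}\rfloor=\Omega(k^{3+c}),$$
padded with independent standard columns.

For large $k$, every $\theta\in[-b,b]^D$ gives a covariance in $\mathcal C_k$. Indeed, the diagonal is at most $1+qb^2\le2$. For a $k$-sparse vector $v$ with parts $w$ on $x$ and $u$ on $y$,
$$v^\top\Sigma v\ge\|v\|^2-2|u^\top\theta w|\ge(1-kb/2)\|v\|^2\ge\|v\|^2/2.$$

Suppose a polynomial-time private sketch has $n\le\sqrt D/(120\eta\epsilon)$. Since $D=\Omega(d\min\{d,k^2/\eta^2\})$, it suffices to derive a contradiction. Let $\hat\theta$ be the $(y,x)$ block of $\tilde\Sigma$, with entries truncated to $[-3\eta,3\eta]$.

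**An experiment.** Given a $q\times q$ sign matrix, do the following.

1. Append random sign rows to reach $J$ rows, and overwrite the first row and the first column with $+1$.
2. Multiply all rows and columns by independent random signs, and permute the rows and the columns at random. Let $u^*$ be the new position of entry $(1,1)$.
3. Multiply the entries by independent uniform numbers in $[0,b]$, obtaining $\theta$.
4. Draw $n$ rows, run the sketch, and output $\Xi=\hat\theta_{u^*}\operatorname{sign}\theta_{u^*}$.

**Uniform input.** Every sign matrix arises in exactly two ways by flipping rows and columns of a matrix whose first row and column are positive. So $\theta$ is uniform on the cube, and $u^*$ is uniform and independent of $\theta$. Lemma B.1 with $\ell=1$ and $B=3\eta$ gives $\mathbb E\,\Xi\le b/8$.

**Planted input.** Suppose the input is uniform except for an all-positive submatrix. Together with the first row and column, this gives a positive block of size $k_1\times k_2$. Assume that $k/8\le k_1,k_2\le k/2$.

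After Step 2, the signs on the block form a random rank-one pattern, and all other signs are independent and uniform. This law is invariant under permuting the rows and the columns of the block. Hence, given $\theta$ and the block, $u^*$ is uniform in the block. Let $u,w$ be flat unit vectors such that $uw^\top$ has the sign pattern of the block. Then
$$\mathbb E\,\Xi=\frac{\mathbb E[u^\top\hat\theta w]}{\sqrt{k_1k_2}},\qquad\frac{\mathbb E[u^\top\theta w]}{\sqrt{k_1k_2}}=\frac b2.$$

If the sketch is accurate on the two $k$-sparse vectors $(w,\pm u)$, polarization gives
$$|u^\top(\tilde\Sigma_{yx}-\theta)w|\le\eta\big(1+\tfrac12\|\theta^\top u\|^2\big).$$
The right side has expectation at most $2\eta$, since $\mathbb E\|\theta^\top u\|^2\le qb^2+k_1k_2b^2\le2$. The same bound for coordinate vectors gives entrywise error at most $1.5\eta$, in which case no entry of the block is truncated.

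These statements involve at most $k^2$ vectors, so they all hold except with probability $1/k$. On failure, the average error over the block is at most $4\eta$. Therefore
$$\mathbb E\,\Xi\ge\frac b2-\frac{16\eta}k-\frac{4\eta}k=\frac{3b}8.$$

**Amplification.** Take $N_*=4kq$ and $K_*=k^2$. Then $K_*\le N_*^{1/2-c'}$ for some $c'>0$. For an $N_*\times N_*$ sign matrix, let $\phi_T$ be the mean of $\Xi$ when the input is its $q\times q$ submatrix at position $T$. Let $\phi=\mathbb E_T\phi_T$ for uniformly random $T$.

Without planting, $\mathbb E\phi\le b/8$. With planting at any fixed position, the numbers of planted rows and columns in $T$ are hypergeometric with mean $k/4$. They lie in $[k/8,k/2-1]$ except with probability $e^{-\Omega(k)}$. Since $|\Xi|\le3\eta$, we get $\mathbb E\phi\ge b/3$ for large $k$.

In either case, expand in the Fourier basis of the unplanted entries. A nonempty set $E$ of entries lies inside $T$ with probability at most $(q/N_*)^2$, and $\hat\phi_T(E)=0$ when it does not. By Cauchy-Schwarz, $\hat\phi(E)^2\le(q/N_*)^2\,\mathbb E_T\hat\phi_T(E)^2$. Summing over $E$,
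$$\operatorname{Var}\phi\le(3\eta q/N_*)^2\le(b/200)^2.$$

We can estimate $\phi$ to within $b/50$, with probability $0.99$, from $O(k^2)$ runs of the experiment. By Chebyshev's inequality, comparing the estimate with the midpoint of $b/8$ and $b/3$ detects the planted submatrix with error probability at most $0.02$. This test runs in polynomial time, contradicting the conjecture. ∎
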